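\documentclass[11pt]{article}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{parskip}
\newcommand{\ol}{\overline}
\newcommand{\es}{\emptyset}
\newcommand{\s}{\subseteq}
\newcommand{\up}{{\uparrow}}
\newcommand{\dn}{{\downarrow}}

\title{Compression with don't-cares: All models of a 2-CNF, one column at a time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quote}
{\bf Abstract. }{\sl Let a poset and a graph share a $w$-element universe. Wild proved that his algorithm A-I-I partitions the independent ideals into $R$ rows with don't-care symbols in time $O(Rw^3)$. We derive this from a one-line recurrence that lengthens the rows by one column. The recurrence is an algorithm in its own right. It needs no look-ahead and no independence test, and it spends time $O(w^2)$ per row. After $O(w^3)$ steps of Davis-Putnam resolution the same argument handles every 2-CNF in $w$ variables, without Horn-renaming and without strong components.}
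\end{quote}

\section{Introduction}

A {\it 2-CNF} $F(x_1,\ldots,x_w)$ is a conjunction of clauses with at most two literals each, and $Mod(F)$ is the set of bitstrings that satisfy it. A {\it 012-row} stands for the set of all bitstrings obtained by replacing its 2's with arbitrary bits. Thus $(2,1,0)=\{(0,1,0),(1,1,0)\}$. Two rows of equal length are intersected entry by entry, for instance
$$(2,1,2,0)\cap(0,2,2,0)=(0,1,2,0),\qquad (2,1,2,0)\cap(2,0,2,2)=\es.$$
The result is either empty or again a single row. This is all we need to know about rows.

Feder [F] lists the models of a 2-CNF one by one. Wild [W] delivers them as a disjoint union of 012-rows. His main result [W, Thm.~1] concerns a poset and a graph on the same $w$ elements. It states that his algorithm {\tt All-Independent-Ideals} (A-I-I) packs the ideals of the poset that are independent in the graph into $R$ disjoint rows in time $O(Rw^3)$. The proof maintains four invariants under three rewriting rules. To reach arbitrary 2-CNFs, he then finds one model, renames the formula to a Horn formula, contracts strong components, discards the doomed ones, and finally undoes these steps.

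We show that one recurrence, identity (1) below, can take the place of the invariants. It yields an algorithm with bound $O(Rw^2)$ whose proof takes a few lines (Theorem 1). The number $R$ depends on the algorithm, so a better bound for other rows would not yet be Wild's theorem. We therefore also check that A-I-I is a particular run of our algorithm, which gives his theorem with his rows (Theorem 2). Section 3 treats arbitrary 2-CNFs in time $O(w^3+Rw^2)$ (Theorem 3).

The proofs rely on no outside result, not even on a 2-SAT algorithm. The ingredients do have predecessors, above all [W, Sec.~2.3], [W2], [HF] and [DR]. Section 4 says what is owed to whom, and compares the earlier proofs with the present one.

\section{Compressing the independent ideals column by column}

Let $(W,\preceq)$ be a poset and $G$ a simple graph on $W=[w]:=\{1,\ldots,w\}$, both given by $w\times w$ matrices.\footnote{If only the diagram of the poset is given, its matrix costs $O(w^3)$, which is within the bound of Theorem 2.} An {\it ideal} is a downward closed subset of $W$, a {\it filter} is an upward closed one, and a subset is {\it independent} if it contains no edge of $G$. We write $Z\dn$ and $Z\up$ for the ideal and the filter generated by $Z$. As in [W], the elements are numbered such that
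$$i\prec k\ \Rightarrow\ i<k.$$
Sorting them by $|k\dn|$ achieves this in time $O(w^2)$. Bitstrings of length $k$ are identified with subsets of $[k]$. Let $M_k$ be the family of those independent ideals of $W$ that are contained in $[k]$. Thus $M_0=\{\es\}$ is the row $(\,)$ of length zero, and our target is $M_w$.

A toy example (2.1) precedes the general method (2.2). Wild's theorem follows in 2.3.

\vspace{4mm}
{\bf 2.1} We borrow the example of [W, Sec.~2.3]. It has $w=8$, the relations $1\prec 8$, $2\prec 6$, $2\prec 7$, $3\prec 5$, $3\prec 7$, and the edges $23,34,47,57,68$. The element $k$ can join a member of $M_{k-1}$ only if certain earlier bits are right. These demands form the middle column of Table 1.

\begin{center}
\begin{tabular}{c|l|l}
$k$ & $x_k=1$ demands & rows that make up $M_k$\\ \hline\hline
1 & nothing & 2\\ \hline
2 & nothing & 22\\ \hline
3 & $x_2=0$ & 220,\ 201\\ \hline
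4 & $x_3=0$ & 2202,\ 2010\\ \hline
5 & $x_3=1$ & 22020,\ 20102\\ \hline
6 & $x_2=1$ & 220200,\ 210201,\ 201020\\ \hline
7 & $x_2=x_3=1,\ x_4=x_5=0$ & 2202000,\ 2102010,\ 2010200\\ \hline
8 & $x_1=1,\ x_6=0$ & 22020000,\ 12020001,\ 21020100,\\
  & & 20102000,\ 10102001\\ \hline
\end{tabular}

\vspace{2mm}
{\sl Table 1: Appending one column at a time}
\end{center}

Consider the step $k=3$. We can append 0 to all of $(2,2)$, but we can append 1 only to its subrow $(2,0)$. In the next step all of $(2,2,0)$ meets the demand, so we append 2. No member of $(2,0,1)$ meets it, so we append 0. The five rows in the end are the five final rows of [W, Table 1].

\vspace{4mm}
{\bf 2.2} In general let $c_k$ be the family of all $X\s[k-1]$ that contain every $i\prec k$ and no neighbor of $k$. Being defined by prescribing some bits, $c_k$ is a 012-row or empty. For a set $S$ of bitstrings let $(S,0)$ and $(S,1)$ arise by appending the indicated bit to each member. Then
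$$(1)\qquad M_k=(M_{k-1},0)\ \uplus\ (M_{k-1}\cap c_k,1).$$
Indeed, the members of $M_k$ that avoid $k$ are those of $M_{k-1}$. Next let $X\s[k-1]$. No element of $X$ lies above $k$, so $X\cup\{k\}$ is an ideal iff $X$ is an ideal that contains every $i\prec k$. It is independent iff $X$ is independent and contains no neighbor of $k$. This proves (1).

The {\it column algorithm} starts with the row $(\,)$ on a last-in-first-out stack. If the top row has length $w$, it is removed and output. Otherwise it undergoes the following {\it step}.

\begin{quote}
Replace the row $r$, of length $k-1$, by its {\it sons} $(r,0)$ and $(r\cap c_k,1)$, omitting the second one if it is empty. If $r\s c_k$, the two sons may be {\it merged} into the single son $(r,2)$.
\end{quote}

{\bf Theorem 1:} {\it Let $(W,\preceq)$ and $G$ be as above. Whichever merges are carried out, the column algorithm outputs disjoint 012-rows whose union is the family of independent ideals. If there are $R$ of them, it takes at most $Rw$ steps. If one merges whenever possible, the total time is $O(Rw^2)$ and the delay between rows is $O(w^2)$.}

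{\it Proof.} By (1) and induction, the rows of length $k$ that occur in the run partition $M_k$. Every row of length less than $w$ has a son. So the number of rows of length $k$ does not decrease with $k$, and hence is at most $R$. This gives at most $Rw$ steps. A step reads off $c_k$ and compares it with $r$, which costs $O(w)$. Each step lengthens the top row, so at most $w$ steps pass until the next output. $\square$

\vspace{4mm}
{\bf 2.3} Let us recall A-I-I from [W, Sec.~2.4]. Its rows all have length $w$ but may contain {\it blanks}. It starts with $w$ blanks,\footnote{The example in [W] starts with $(2,2)$ followed by blanks. This amounts to two initial merges, and the proof below covers such a start as well.} and it outputs the rows that have no blanks left. A row $\rho$ whose first blank is at position $k$ is replaced according to three rules. Here $ones(\rho)$ is the set of positions that carry a 1.

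\begin{itemize}
\item[(R1)] Writing 0 on $k\up$ turns $\rho$ into $\rho'$.
\item[(R2)] Let $Y:=k\dn\cup ones(\rho)$, and let $Z$ be the set of all neighbors of elements of $Y$. If $Y$ is independent, then writing 1 on $Y$ and 0 on $Z\up$ turns $\rho$ into $\rho''$. Otherwise there is no $\rho''$.
\item[(R3)] If $\rho'$ and $\rho''$ both differ from $\rho$ at position $k$ only, they are combined into one row with a 2 at that position.
\end{itemize}

{\bf Theorem 2 (Wild):} {\it For every $w$-element poset and every graph on the same set, A-I-I partitions the family of independent ideals into 012-rows. It takes time $O(Rw^3)$, where $R$ is the number of these rows.}

{\it Proof.} Call the part of a row before its first blank the {\it head}. We show by induction that on the heads A-I-I performs a run of the column algorithm. So let $\rho$ have the head $r\s M_{k-1}$, and put $s:=(r\cap c_k,1)$. Because of the numbering, only 0's and blanks follow the head, and $\rho'$ begins with $(r,0)$.

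By (1) each member of $s$ is an independent ideal. Hence it contains $Y$ and misses $Z\up$. So if $s\neq\es$, then $Y$ is independent and (R2) writes only bits that all members of $s$ share. Among them are all bits prescribed by $c_k$, and so $\rho''$ begins with $s$. Conversely, let $Y$ be independent. Zeros are written a whole filter at a time and position $k$ is still blank, so $k\dn$ carries no 0. Hence $Y\in s$, and $s\neq\es$. Thus (R1) and (R2) yield exactly the sons of $r$. Rule (R3) applies only if $s=(r,1)$, and then it is a merge.

Finally, A-I-I skips each position $j$ that has received a 0 in advance. No independent ideal that extends a member of the preceding row contains $j$, because it misses $k$ in case (R1) and contains $Y$ in case (R2). So the column algorithm, too, can only append 0 at position $j$.

By Theorem 1 the output is correct and at most $Rw$ rows are replaced. Each replacement costs $O(w^2)$. $\square$

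\vspace{4mm}
{\bf 2.4} We add two remarks. First, the very rows of A-I-I can be had in time $O(Rw^2)$. By the proof above, the independence test may be replaced by the test $s\neq\es$, and a bit once written never changes. It therefore suffices to scan the neighbors of {\it new} 1's and to write out the filters of {\it new} 0's. A row then costs $O(w)$ for each entry in which it differs from its father. On the way to any given final row each entry changes at most twice (blank to 2 to bit), so the whole way costs $O(w^2)$.

Second, merging was left optional because neither policy always gives fewer rows. Let $G$ have no edges, and let one element lie below $w-1$ incomparable ones. Then A-I-I yields 2 rows, whereas merging whenever possible yields $w$ rows. For the dual poset the two numbers trade places.

\section{Arbitrary 2-CNFs without Horn-renaming}

In Section 2 only the appended 1 made demands on the earlier bits. For a general 2-CNF the appended 0 does so as well, and we must see to it that every row still has a son.

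\vspace{4mm}
{\bf 3.1} Consider
$$F_1=(\ol{x}_1\vee x_2)\wedge(x_1\vee x_3)\wedge(x_2\vee\ol{x}_3).$$
After two columns we have the rows $(0,0)$ and $(2,1)$. Now $x_3=0$ demands $x_1=1$, and $x_3=1$ demands $x_2=1$. Hence $(0,0)$ is a dead end. The remedy is to add beforehand the clause $x_1\vee x_2$, which follows from the last two clauses of $F_1$. Then $(0,0)$ never arises, and $(2,1)$ yields $Mod(F_1)=(1,1,0)\uplus(2,1,1)$.

\vspace{4mm}
{\bf 3.2} Let $F$ be any 2-CNF in $x_1,\ldots,x_w$. We keep its clauses in a table of size $O(w^2)$, omitting repetitions and tautologies. The clauses whose last variable is $x_k$ have the shapes
$$(2)\qquad u\vee x_k\quad\hbox{ and }\quad v\vee\ol{x}_k.$$
Here $u$ and $v$ are literals of earlier variables or, in the case of 1-clauses, the constant 0. We {\it prepare} $F$ by directional resolution [DP], [DR]:

\begin{quote}
For $k=w,w-1,\ldots,1$, and for each pair of clauses as in (2), add the clause $u\vee v$ to $F$.
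\end{quote}

Each added clause has at most two literals and follows from its two parents. So $Mod(F)$ does not change. Each $k$ contributes $O(w^2)$ pairs, and so the preparation costs $O(w^3)$. If the empty clause $0\vee 0$ turns up, we report that $F$ is unsatisfiable.

Suppose it does not. From now on $F$ is the prepared formula, and $M_k$ is the set of bitstrings of length $k$ that satisfy all its clauses in the variables $x_1,\ldots,x_k$. Thus $M_0=(\,)$ and $M_w=Mod(F)$. Let $c_k^0$ be the set of bitstrings of length $k-1$ that satisfy all $u$ in (2), and let $c_k^1$ be the set of those that satisfy all $v$. Each is a 012-row or empty, and by definition
$$(3)\qquad M_k=(M_{k-1}\cap c_k^0,0)\ \uplus\ (M_{k-1}\cap c_k^1,1).$$
Accordingly the sons of $r$ are now the nonempty sets among $(r\cap c_k^0,0)$ and $(r\cap c_k^1,1)$. They may be merged into $(r,2)$ if $r\s c_k^0\cap c_k^1$.

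{\bf Theorem 3:} {\it Let $F$ be a 2-CNF with $w$ variables and no repeated clauses. If $F$ is unsatisfiable, the preparation detects this in time $O(w^3)$. Otherwise the column algorithm, merging whenever possible, partitions $Mod(F)$ into $R$ many 012-rows. The total time is $O(w^3+Rw^2)$, hence $O(Rw^3)$. After the preparation the delay between rows is $O(w^2)$.}

{\it Proof.} If the empty clause turns up, then $F$ is indeed unsatisfiable. Otherwise we claim that $M_{k-1}\s c_k^0\cup c_k^1$ for all $k$. Suppose that $y\in M_{k-1}$ lies in neither set. Then $y$ falsifies some $u$ and some $v$ from (2), and so it falsifies $u\vee v$. Round $j$ of the preparation only adds clauses in $x_1,\ldots,x_{j-1}$. Hence both parents were present in round $k$, and $u\vee v$, being no tautology, belongs to $F$. This contradicts $y\in M_{k-1}$.

Consequently every row of length less than $w$ has a son. In particular $F$ is satisfiable, and the proof of Theorem 1 applies with (3) in place of (1). $\square$

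\vspace{4mm}
{\bf 3.3} For comparison, let us see that a suitable numbering and choice of merges also reproduce the rows of [W, Sec.~4, 5]. By (3) and the claim just proved, $M_k$ is the projection of $Mod(F)$ onto the first $k$ coordinates. The sons of $r$ are the nonempty sets among $(r,0)\cap M_k$ and $(r,1)\cap M_k$, a description that is compatible with switching variables. So we may assume that Wild's renaming has been done. He runs A-I-I on one representative of each surviving strong component. Every other variable is constant or a copy of a representative. Number the representatives first, in his order, and merge when A-I-I does. By 2.3 this gives his short rows. Each further column appends a constant, or copies an earlier entry and splits the row if that entry is a 2. This is the unpacking of [W, Sec.~4.3].

\section{Earlier work in a nutshell}

{\bf 4.1} The closest work is Wild's own. The families $M_k$, and the fact that a 0 can always be appended, appear in the example of [W, Sec.~2.3]. His systematic treatment then turns to rows with zeros written in advance, and these call for the invariants. Our point is that nothing needs to be written in advance, since each constraint is dealt with when its last variable arrives. For a poset without a graph, [W2, Thm.~5] already uses a linear extension to avoid dead ends. It obtains the bound $O(Rw^2)$ for rows with additional wildcards. Bounding the number of steps by depth times number of leaves is standard, see e.g.\ [W3, Thm.~1].

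Keeping the partial solutions of a constraint satisfaction problem as Cartesian products, which is what 012-rows are, goes back to Hubbe and Freuder [HF]. The preparation in 3.2 is the variable elimination of Davis and Putnam [DP]. That it allows one to build models without backtracking was pointed out by Dechter and Rish [DR]. What we add is the observation that these ideas suffice for Wild's theorem, including his particular rows, and for its extension to all 2-CNFs.

\vspace{4mm}
{\bf 4.2} We know of two other routes to a compressed $Mod(F)$ in polynomial total time. The {\it bisection factory} [W0] builds the poset of strong components of the implication digraph, together with its involution. It removes the forced literals, passes to one half of the remaining core, and distinguishes two kinds of 2's. None of these structures occurs above.

The other route is to branch on variables and to prune with a satisfiability test. See [CH] for one-by-one enumeration and [W3, Cor.~2] for rows. This is quick to state, but it imports a 2-SAT algorithm and calls it at every node. A second test, whether a row consists of models only, is needed before any 2's appear. The resulting bound is $O(w^3)$ per row, and it says nothing about the rows of A-I-I. In the column algorithm, intersecting two rows does the work of both tests.

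\section{References}

\begin{enumerate}

\item[\bf CH] N. Creignou, J.-J. H\'ebrard, On generating all solutions of generalized satisfiability problems, RAIRO Informatique Th\'eorique et Applications 31 (1997) 499-511.

\item[\bf DP] M. Davis, H. Putnam, A computing procedure for quantification theory, Journal of the ACM 7 (1960) 201-215.

\item[\bf DR] R. Dechter, I. Rish, Directional resolution: The Davis-Putnam procedure, revisited, Proceedings of KR-94 (1994) 134-145.

\item[\bf F] T. Feder, Network flow and 2-satisfiability, Algorithmica 11 (1994) 291-319.

\item[\bf HF] P.D. Hubbe, E.C. Freuder, An efficient cross product representation of the constraint satisfaction problem search space, Proceedings of AAAI-92 (1992) 421-427.

\item[\bf W] M. Wild, Compression with wildcards: All models of a Boolean 2-CNF, arXiv:1208.2559. (We cite the version whose Theorem 1 concerns A-I-I.)

\item[\bf W0] M. Wild, Revisiting the enumeration of all models of a Boolean 2-CNF, an earlier version of arXiv:1208.2559.

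\item[\bf W2] M. Wild, Output-polynomial enumeration of all fixed-cardinality ideals of a poset, respectively all fixed-cardinality subtrees of a tree, Order 31 (2014) 121-135.

\item[\bf W3] M. Wild, ALLSAT compressed with wildcards. Part 1: Converting CNF's to orthogonal DNF's, arXiv:1608.08472. (We cite the version with this title.)

\end{enumerate}

\end{document}
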